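\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{{\bf Proof: }}

\begin{document}

\title{A Trichotomy for Min-Max Orderings \\ of Many-Sorted Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Min-Max ordering of a many-sorted structure is a linear ordering of each sort
under which every relation is closed under minimum and maximum. For binary
relations that join the sorts in a cycle, Hell and Rafiey showed that the only
obstruction is a circular chain in a component of the pair graph. We ask which
other arrangements of sorts and relations behave in this way.

We answer the question for every fixed finite connected signature. The
characterization, with the necessary addition that each relation be determined
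by its binary projections, holds exactly when each sort occurs in at most two
positions and each relation has at most two positions whose sorts occur again.
For two further signatures, the claw and the net, it fails but recognition is
still polynomial. For all other signatures recognition is NP-complete. In
particular, for binary relations along the edges of a fixed connected multigraph,
recognition is polynomial for paths, cycles and $K_{1,3}$, and NP-complete
otherwise.
\end{abstract}

\section{Introduction}

Let $Q$ be a fixed digraph, and let $H$ be a digraph with a homomorphism
$\ell : H \rightarrow Q$. A {\em Min-Max ordering of $H$ over $Q$} is a linear
ordering of each set $\ell^{-1}(q)$ such that, whenever two arcs $ax$ and $by$ lie
over the same arc of $Q$ and satisfy $a<b$ and $y<x$, both $ay$ and $bx$ are arcs.
If $Q$ is a loop, this is the usual Min-Max ordering. If $Q$ is a directed
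$k$-cycle, it is the $k$-Min-Max ordering of Gutin, Rafiey and Yeo \cite{gry}.
These orderings are of interest because they yield polynomial time algorithms for
minimum cost homomorphism problems.

Hell and Rafiey \cite{hr} characterized both kinds of orderings. The Min-Max
condition forces certain pairs of vertices to be ordered in the same way. They
showed that an ordering exists unless the pairs forced by a single choice already
form a circle. Thus transitivity, a condition on triples, requires no search. Their
theorem concerns cycles $Q$, and hence also paths. What happens over other
digraphs $Q$, or for relations of higher arity? It is remarked in \cite{hr}, in a
discussion of the minimum cost dichotomy, that the results carry over to several
binary relations. We shall see precisely how far this is true of the
characterization.

We classify all finite connected many-sorted signatures (Theorem \ref{main}). The
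characterization, suitably stated for higher arities, holds exactly for the
signatures we call {\em thin}. For binary relations these are the paths and the
cycles. One might expect recognition to be NP-complete for every other signature,
but there are two exceptions. One is the {\em claw} $K_{1,3}$. The other is the
{\em net}, a ternary relation with a binary relation attached at each position.
For these two we give a polynomial time algorithm of a different kind. All
remaining signatures are NP-complete, including the claw with one edge
subdivided.

Some cases are known under other names. If no relation contains a four-cycle,
a Min-Max ordering over $Q$ is an ordering without crossing arcs. Over a path this
is level planarity. There the redundancy of transitivity was stated by Randerath
et al.\ \cite{rand}, and it is equivalent to the Hanani--Tutte theorem of
\cite{fpss}; see \cite{brs}, and see \cite{fink} for a flaw in the original argument.
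Angelini et al.\ \cite{beyond} gave a polynomial time algorithm over cycles, even
with consecutivity constraints, based on the simultaneous PQ-orderings of
Bl\"asius and Rutter \cite{br}. They also proved NP-completeness for three graphs
on two levels and for two graphs on three levels. Over a general $Q$, crossing-free
orderings correspond to liftings of $\ell$ to embeddings in $Q \times \mathbb{R}$.
These were studied by Gorelov \cite{gor}, who encoded them by 3-CNF formulas.
Corollary \ref{base} gives the complexity of this problem for every fixed
connected $Q$. For the related conservative semilattice polymorphisms, recognition
is polynomial for digraphs \cite{hrr} and NP-complete for general structures
\cite{cl}.

Stars $Q$ contain another known problem, that of completing a properly
$k$-coloured graph to a properly coloured interval graph. Take the edges of the
graph as the central sort, the colour classes as the other sorts, and incidence
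as the relations. Bodlaender and de Fluiter \cite{bf} proved this problem
polynomial for $k=3$ and NP-complete for $k=4$. The latter result settles
$Q=K_{1,4}$. Our algorithm extends the former, though not its quadratic running
time, from incidence relations to arbitrary relations and from the claw to the net.

\section{Min-Max Orderings with Several Sorts}

A {\em signature} $\Sigma$ consists of finitely many {\em sorts} and finitely many
{\em symbols}. Each symbol has at least two {\em positions}, and each position has
a sort. (Unary relations would impose no condition.) The {\em incidence graph} of
$\Sigma$ is the bipartite multigraph on the sorts and symbols with one edge for
each position. Degrees and connectivity refer to this graph. Its components give
independent problems, so we may take $\Sigma$ to be connected. A position is
{\em shared} if its sort has degree at least two, and {\em private} otherwise.

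We call $\Sigma$ {\em thin} if every sort has degree at most two and every symbol
has at most two shared positions. The {\em claw} has sorts $V,W_1,W_2,W_3$ and a
symbol on each $V \times W_i$. The {\em net} has sorts $V_i, W_i$, $i=1,2,3$, a
symbol on $V_1 \times V_2 \times V_3$, and a symbol on each $V_i \times W_i$.

A {\em $\Sigma$-structure} $H$ assigns disjoint finite sets to the sorts, and to
each symbol a relation on the corresponding sets, given as a list of tuples. A
{\em Min-Max ordering} of $H$ is a linear ordering of each sort under which every
relation is closed under coordinatewise minimum and maximum. We write
MinMax$(\Sigma)$ for the problem of deciding whether a given $\Sigma$-structure has
one.

Let $R_{ij}$ denote the projection of a relation $R$ to two distinct positions
$i,j$. Following \cite{hr}, we define the {\em pair graph} $H^*$. Its vertices are
the ordered pairs of distinct elements of the same sort. We join $(a,b)$ to $(x,y)$
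if some $R_{ij}$ contains $(a,x)$ and $(b,y)$ but not both of $(a,y)$ and $(b,x)$.
A {\em circular chain} is a sequence of pairs $(a_0,a_1),(a_1,a_2),\dots,(a_n,a_0)$
with $n \geq 1$. We say that $H$ is {\em unobstructed} if

\begin{itemize}
\item[(O1)] each relation $R$ contains every tuple $t$ such that
$(t_i,t_j) \in R_{ij}$ for all $i \neq j$, and
\item[(O2)] no component of $H^*$ contains a circular chain.
\end{itemize}

Condition (O1) is vacuous for binary relations. For fixed $\Sigma$, both conditions
can be checked in polynomial time. Both are necessary for a Min-Max ordering.
Indeed, a sublattice of a finite product of lattices satisfies (O1), by the
theorem of Baker and Pixley \cite{bp}. Moreover, adjacent pairs of $H^*$ must be
both increasing or both decreasing, which gives (O2).

\begin{theorem}\label{main}
Let $\Sigma$ be a fixed connected signature.
\begin{enumerate}
\item If $\Sigma$ is thin, then a $\Sigma$-structure has a Min-Max ordering if and
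only if it is unobstructed. Hence MinMax$(\Sigma)$ is polynomial time solvable.
\item If $\Sigma$ is the claw or the net, then MinMax$(\Sigma)$ is polynomial time
solvable.
\item In all other cases, MinMax$(\Sigma)$ is NP-complete.
\end{enumerate}
In cases 2 and 3, some unobstructed $\Sigma$-structure has no Min-Max ordering.
\end{theorem}

From \cite{hr} we need only the case in which all arcs go from one set to another
(see Theorem 2.1 and Section 3 there).

\begin{theorem}[\cite{hr}]\label{bip}
A binary relation between two disjoint sorts has a Min-Max ordering if and only if
no component of its pair graph contains both a pair and its reverse. An ordering,
if there is one, can be found in polynomial time.
\end{theorem}

In the next two lemmas we regard the projections of a relation $R$ to its
positions as disjoint sorts. The {\em atoms} of $R$ are the classes of the
equivalence on tuples generated by having an entry in common.

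\begin{lemma}\label{atoms}
An ordering is Min-Max for $R$ if and only if it is Min-Max for each atom, and the
atoms can be listed so that, in every position, the entries of an earlier atom
precede those of a later one.
\end{lemma}

\pf Sufficiency is clear. Suppose the ordering is Min-Max. Then each atom is closed
under minimum and maximum. If $s,t$ are in different atoms, then one is strictly
below the other in all positions, since otherwise $\min(s,t)$ shares an entry with
both. A tuple that shares an entry with $s$ lies on the same side of $t$ as $s$
does. Hence the atoms are linearly ordered. \qed

\medskip
We view a binary relation as a bipartite graph, and call two elements {\em twins}
if they have the same neighbours. The uniqueness statement in the next lemma is
familiar for bipartite permutation graphs.

\begin{lemma}\label{twins}
Let $R \subseteq A \times B$ be connected, and fix a Min-Max ordering of $R$. Then
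the twin classes are intervals, and all increasing pairs of non-twins, in $A$ or in
$B$, lie in one component of the pair graph. Hence the Min-Max orderings of $R$ are
exactly those obtained by permuting twins and possibly reversing both $A$ and $B$.
\end{lemma}

\pf Let $l(v)$ and $r(v)$ be the first and last neighbours of $v$. As there are no
isolated vertices, the Min-Max condition implies that the neighbourhood of $v$ is
the interval $[l(v),r(v)]$, and that $l,r$ are non-decreasing. So twin classes are
intervals.

Let $a<b$ be non-twins, and put $x=l(a)$, $y=r(b)$. If $ay$ and $bx$ were both
edges, then $a$ and $b$ would both have neighbourhood $[x,y]$. Thus $(a,b)$ is
adjacent to $(x,y)$, which is again an increasing pair of non-twins. We iterate
this step. We have $l(x) \leq a$. If equality holds, then no edge joins an element
before $a$ to an element $\geq x$, or an element $\geq a$ to one before $x$. By
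connectivity, $a$ and $x$ are then the first elements of their sorts. The same
argument applies to $r$. Hence the iteration reaches the pair formed by the first
and last elements of $A$. \qed

\section{Thin Signatures}

Throughout this section $H$ is unobstructed. The {\em colour} of a pair is its
component in $H^*$. Reversing all pairs of a colour gives the {\em dual} colour,
which is different by (O2). From each two dual colours we choose one, arbitrarily,
and call it {\em positive}.

A {\em coloured set} is a finite set with a colour on each ordered pair of distinct
elements, such that reversed pairs have dual colours and no circular chain is
monochromatic. Every subset of a sort is a coloured set. An automorphism $\pi$ that
moved an element $x$ would give the monochromatic circular chain
$(x,\pi x),(\pi x,\pi^2 x),\dots$. Hence {\em there is at most one isomorphism
between two coloured sets}. Isomorphic coloured sets are {\em ordered alike} if
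this isomorphism preserves their orderings.

A {\em module} of a coloured set is a non-empty subset $M$ such that, for each
$x \notin M$, all pairs $(x,m)$ with $m \in M$ have the same colour. A partition into
modules has a {\em quotient}, which is a coloured set whose members are the parts.
A coloured set is {\em prime} if it has at least three elements and its only
modules are the singletons and the whole set.

A {\em parse tree} of a non-empty coloured set $U$ is a rooted tree of subsets, with
root $U$ and singleton leaves, in which the children of each inner node partition
that node into modules, and either there are two children or the quotient is prime.
To obtain one, repeatedly take a partition into the least possible number, at least
two, of modules. The prime quotients that occur are the {\em factors} of $U$. Thus
a factor is a family of disjoint subsets of $U$. By the modular decomposition
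theorem \cite{er}, {\em all parse trees of $U$ have the same factors}. The empty
set has no factors.

Suppose each factor of $U$ is linearly ordered. If $a,b$ lie in different members
of a factor, order them as these members are ordered. If there is no such factor,
let $a<b$ when the colour of $(a,b)$ is positive. The result is the order of the
leaves in a suitably drawn parse tree, so it is linear. We call the orderings
obtained in this way {\em regular}.

For $K \subseteq U$ and a factor $F$ of $U$, let $F|K$ be the coloured set of those
members of $F$ that meet $K$. Put $w(K)=\max(|K|-1,0)$.

\begin{lemma}\label{restrict}
The factors of $K$ correspond bijectively, and isomorphically, to the factors of
the sets $F|K$, where $F$ ranges over the factors of $U$. Also
$\sum_F w(F|K) \leq w(K)$.

If each $F$ is ordered so that $F|K$ is ordered regularly, then the resulting
regular ordering of $U$ restricts to a regular ordering of $K$, in which
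corresponding factors are ordered alike.
\end{lemma}

\pf We may assume $K \neq \emptyset$. Intersect the nodes of a parse tree of $U$ with
$K$, discard the empty ones, and suppress nodes with one child. The resulting tree
has $|K|$ leaves, and the node coming from $F$ has the members of $F|K$ as
children. This gives the inequality. Replacing each such node by a parse tree of
$F|K$ gives a parse tree of $K$, from which the other claims are read off. \qed

\medskip
The next lemma is the heart of the characterization. Its inductive step is modelled
on the expansion of PQ-trees in \cite{br}. With colours there is no need to track
reversals, and the uniqueness of isomorphisms disposes of the case in which the
expansion makes no progress.

\begin{lemma}\label{ports}
Consider finitely many coloured sets $X$, each with two subsets $X^+$ and $X^-$,
called its {\em ports}. The two ports, and their factors, are counted separately
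even if $X^+=X^-$. Suppose some factors of ports are matched in disjoint pairs, with
matched factors isomorphic.

Then the sets $X$ can be linearly ordered so that every port is ordered regularly
and matched factors are ordered alike.
\end{lemma}

\pf We use induction on the total weight $\sum_X (w(X^+)+w(X^-))$. We may replace
every one-element port by the empty set.

Suppose first that $X^+=X^-$ for all $X$. Order one factor of each isomorphism type,
and order all factors of that type alike. This gives the same regular ordering on
$X^+$ and $X^-$, and we extend it to $X$.

Otherwise put $K_X=X^+ \cap X^-$. For a factor $F$ of a port of $X$, write
$\overline{F}$ for $F|K_X$. We form a new family of coloured sets. Each matched pair
$F,F'$, identified by their isomorphism, becomes one set with ports $\overline{F}$
and $\overline{F'}$. Each unmatched factor $F$ becomes a set with ports
$\overline{F}$ and $\emptyset$. Apply Lemma \ref{restrict} to $K_X \subseteq X^+$ and to
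$K_X \subseteq X^-$. Every factor of $K_X$ then corresponds to two factors of new
ports, one through $X^+$ and one through $X^-$, and we match these two. Each factor
of a new port is matched exactly once.

The new total weight is at most $\sum_X 2w(K_X)$. This is less than the old weight,
because some port with at least two elements strictly contains its $K_X$. So the
new family can be ordered, by induction. This orders all the old factors, with
matched ones ordered alike, and hence gives regular orderings of all the old ports.
By Lemma \ref{restrict}, the orderings of $X^+$ and $X^-$ restrict to regular
orderings of $K_X$. By the choice of the new matching, these agree on every factor
of $K_X$, so they are equal. Finally, two linear orderings that agree on the
intersection of their domains have a common linear extension. \qed

\medskip
Let $R$ be a relation of $H$, and let $U_i$ be its projection to position $i$. Fix
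$i \neq j$, and let $A_s \subseteq U_i$ and $B_s \subseteq U_j$, $s=1,2,\dots$, be the
projections of the atoms of $R_{ij}$. If $(a,x)$ and $(b,y)$ lie in different atoms,
then $(a,b)$ is adjacent to $(x,y)$. Since atoms are connected, for $s \neq s'$ all
pairs in $A_s \times A_{s'}$ and $B_s \times B_{s'}$ have one colour. Thus the $A_s$ and
the $B_s$ are modules of $U_i$ and $U_j$, with isomorphic quotients. A parse tree of
this common quotient is the top part of a parse tree of $U_i$, and also of $U_j$.
Each of its factors therefore gives a factor of $U_i$ and an isomorphic factor of
$U_j$. We call these two {\em linked}.

\begin{lemma}\label{link}
If $U_i$ and $U_j$ are ordered regularly, with linked factors ordered alike, then
the ordering is Min-Max for $R_{ij}$.
\end{lemma}

\pf The pair graph of each atom maps homomorphically to $H^*$, so the atom has a
Min-Max ordering by (O2) and Theorem \ref{bip}. By Lemma \ref{twins}, its increasing
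pairs of non-twins have a single colour. After a reversal we may take this colour
to be positive. We can now continue the parse trees below $A_s$ and $B_s$ by binary
nodes, down to the twin classes. Hence the given regular orderings list the twin
classes as this Min-Max ordering does. They also list the sets $A_s$ and the sets
$B_s$ in the same order. Lemma \ref{atoms} completes the proof. \qed

\medskip
The links for all $i \neq j$ generate an equivalence on the factors of the
projections of $R$. We call its classes {\em bundles}. The factors in a bundle are
isomorphic. The {\em trace} of a factor $F$ of $U_i$ is the family of sets
$\{t \in R : t_i \in M\}$, $M \in F$. Linked factors have the same trace, while
distinct factors of $U_i$ have distinct traces. So a bundle has at most one factor
in each position.

\begin{theorem}\label{dual}
Suppose $H$ is unobstructed, every sort has degree at most two, and no bundle has
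factors in three shared positions. Then $H$ has a Min-Max ordering.
\end{theorem}

\pf Apply Lemma \ref{ports} to the sorts of degree two. The ports of a sort are the
projections at its two positions, and two factors are matched if they are in the
same bundle. Then order the factors in private positions so that all factors in a
bundle are ordered alike. This gives regular orderings of the projections at private
positions, which we extend to their sorts. By Lemma \ref{link}, every $R_{ij}$ is
closed under minimum and maximum. By (O1), so is every $R$. \qed

\medskip
Part 1 of Theorem \ref{main} follows.

\section{The Algorithm for the Claw and the Net}

The claw reduces to the net: take three copies of $V$, joined by the relation
$\{(v,v,v) : v \in V\}$. So consider a structure over the net, with ternary relation
$R$ and binary relations $R_i \subseteq V_i \times W_i$. We may assume that each $R_i$
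alone has a Min-Max ordering, and we find one by Theorem \ref{bip}.

The projections to $V_i$ of the atoms of $R_i$ will be called {\em blocks of index
$i$}, or {\em $i$-blocks}. Each block is divided into a sequence of {\em cells}, its
twin classes. An ordering {\em respects} the blocks if

\begin{itemize}
\item of any two blocks of the same index, one entirely precedes the other, and
\item its restriction to each block lists the cells one after another, in the given
order or in the reverse order.
\end{itemize}

Blocks need not be intervals, since some elements may lie in no block. By Lemmas
\ref{atoms} and \ref{twins}, an ordering of $V_i$ extends to a Min-Max ordering of
$R_i$ exactly when it respects the blocks. Conversely, any disjoint blocks, with any
sequences of cells, arise from a binary relation: for a block with cells
$c_1,\dots,c_r$, take new elements $w_0,\dots,w_r$ and join $c_j$ to $w_{j-1}$ and $w_j$.

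Let $U_i$ be the projection of $R$ to $V_i$. We delete the elements outside $U_i$,
and drop empty cells and blocks. This is harmless, as the deleted elements can be
reinserted in any ordering that respects what is left. Thus an {\em instance}
consists of $R$ and of blocks in $U_1,U_2,U_3$. A {\em solution} is a Min-Max ordering
of $R$ that respects the blocks.

In the rest of this section, atoms are atoms of $R$. By Lemma \ref{atoms}, a solution
arranges them in a sequence. Let $P$ be a set of atoms and $Z$ an atom not in $P$. We
call $(P,Z)$ a {\em step} if $U_1,U_2,U_3$ have orderings that respect the blocks, are
Min-Max for $Z$, and begin with the entries of $P$, followed by those of $Z$.

\begin{lemma}\label{step}
Steps can be recognized in polynomial time. There is a solution with the atoms in
the order $Z_1,\dots,Z_m$ if and only if every $(\{Z_1,\dots,Z_{t-1}\},Z_t)$ is a step.
\end{lemma}

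\pf Let $P_i$ be the set of entries of $P$ in $U_i$, and let $N_i$ be the set of
elements of $U_i$ that are entries of neither $P$ nor $Z$. Let $H'$ consist of three
binary relations realizing the blocks, together with
$$R' = (P_1 \times P_2 \times P_3 \times \{1,2\}) \cup (Z \times \{2\}) \cup
(N_1 \times N_2 \times N_3 \times \{2,3\}),$$
where $\{1,2,3\}$ is a new sort. If $(P,Z)$ is a step, then $H'$ has a Min-Max
ordering with $1<2<3$. Conversely, the projection of $R'$ to the first three
positions has at most three atoms, namely $Z$ and the two products. A Min-Max
ordering of $H'$ arranges them in a sequence. If there are three, then $Z$ is in the
middle, by Lemma \ref{twins} applied to $R'_{14}$. So, after a possible reversal, the
ordering shows that $(P,Z)$ is a step.

We claim that $H'$ has a Min-Max ordering whenever it is unobstructed. By Theorem
\ref{dual}, we need only exclude a bundle with factors in each of the first three
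positions of $R'$. Its trace would consist of at least three disjoint non-empty sets
of tuples. Membership in each set is determined by any one of the first three
entries, so these sets must be the three terms in the definition of $R'$. But then
the factor in $U_1$ consists of the three twin classes of $R'_{14}$. By Lemma
\ref{twins} its three increasing pairs have one colour, so it is not prime. This
proves the claim, and the first statement.

In the second statement necessity is clear. For sufficiency, suppose two orderings
of $U_i$ respect the blocks and have the same set $S$ as an initial segment. At most
one block is split by $S$. If it has more than one cell, then its intersection with
$S$ determines the direction in which its cells are listed. Hence the first ordering
on $S$, followed by the second on $U_i \setminus S$, also respects the blocks. We splice
the orderings of the $m$ steps in this way, and apply Lemma \ref{atoms}. \qed

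\medskip
It remains to restrict the sets $P$ to a family of polynomial size. A block
{\em meets} an atom if it contains an entry of that atom. In a solution, a block
{\em passes over} an atom $Z$ if it meets an atom before $Z$ and an atom after $Z$.
Clearly,

\begin{itemize}
\item[$(*)$] if an $i$-block passes over $Z$, then no other $i$-block meets $Z$ or
passes over $Z$.
\end{itemize}

Let ${\cal A}$ be a set of blocks with distinct indices. Join two atoms if they meet
a common block not in ${\cal A}$, and call the components of this graph the
{\em ${\cal A}$-pieces}. The blocks not in ${\cal A}$ that meet a piece are its
{\em inner} blocks; they meet no other piece. If a piece has atoms before and after
$Z$, but does not contain $Z$, then one of its inner blocks passes over $Z$.

Suppose ${\cal A}$ is non-empty and a cell $c_A$ is chosen in each $A \in {\cal A}$.
An ${\cal A}$-piece is a {\em pendant} if it meets every $A \in {\cal A}$, meets $A$ only
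in $c_A$, and has no inner block with the index of a block in ${\cal A}$. Its
{\em type} consists of the cells $c_A$ and the set $I$ of indices of its inner blocks.

\begin{lemma}\label{detach}
Let $D,D_1,D_2,D_3$ be distinct pendants of the same type. Deleting the entries of $D$
from the blocks in ${\cal A}$ does not affect the existence of a solution.
\end{lemma}

\pf Since ${\cal A}$ is non-empty, we have $|I| \leq 2$. As a pendant is connected, it
therefore contains an atom that meets an inner block of every index in $I$. (This is
the point that fails for four indices.) Choose such an atom $Z_j$ in $D_j$.

A solution of the old instance is a solution of the new one. Now take a solution of
the new instance, say with $Z_1,Z_2,Z_3$ in this order. By $(*)$, a block with index in
$I$ that passes over $Z_2$ is an inner block of $D_2$. Hence all of $D_1$ is before
$Z_2$, and all of $D_3$ is after it.

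Take out the atoms of $D_2$ and $D$, and put them back at the place of $Z_2$: first
those of $D_2$, in their old order, and then those of $D$, in their old order. Keep the
ordering within each atom. The result is Min-Max for $R$ by Lemma \ref{atoms}. The
inner blocks of $D_2$ and $D$ are respected among themselves. Any other block with index
in $I$ lies wholly on one side of the moved atoms. For $A \in {\cal A}$, all moved
entries of the original block $A$ belong to $c_A$, and now lie between an entry of $c_A$
in $D_1$ and one in $D_3$. No other block has a moved entry. So we have a solution of the
old instance. \qed

\medskip
We apply Lemma \ref{detach} as long as possible. If $n=|U_1|+|U_2|+|U_3|$, there are
$O(n^3)$ choices of cells to examine, and each application decreases the total size
of the blocks. We then treat the $\emptyset$-pieces separately, since their solutions
can be concatenated. Thus we may assume that the instance is {\em reduced}: it has one
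$\emptyset$-piece, and at most three pendants of each type.

\begin{lemma}\label{few}
For a reduced instance, one can list in polynomial time $O(n^3)$ sets of atoms that
include every initial segment of every solution.
\end{lemma}

\pf Let $P$ be a non-empty proper initial segment of the atoms in a solution, and let
${\cal A}$ be the set of blocks that meet both $P$ and its complement. Then ${\cal A}$ is
non-empty, its blocks have distinct indices, and $P$ is a union of ${\cal A}$-pieces. For
$A \in {\cal A}$, let $c_A$ be the cell of the last element of $A$ that is an entry of $P$.
If a piece meets some $A \in {\cal A}$ outside $c_A$, then the direction of $A$ determines
whether the piece is in $P$. Call the other pieces {\em loose}. We show that there are at
most $75$ of them.

A loose piece $D$ meets a non-empty set ${\cal A}_D$ of blocks of ${\cal A}$, and it is also
an ${\cal A}_D$-piece. Suppose it is a pendant for ${\cal A}_D$. Each index occurs in
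${\cal A}_D$, or in $I$, or in neither, so there are at most $3^3-2^3=19$ possible types.
This accounts for at most $57$ loose pieces.

Otherwise $D$ has an inner block $B$ with the same index as some $A \in {\cal A}_D$. Say $B$
follows $A$, and let $Z$ be the last atom that meets $A$. Then $D$ contains $Z$, or an inner
block of $D$ passes over $Z$. By $(*)$, at most two blocks pass over $Z$. Thus each end of
each block in ${\cal A}$ accounts for at most three pieces, which gives at most $18$ in all.

We now try all $O(n^3)$ choices of ${\cal A}$, cells and directions. For each choice with at
most $75$ loose pieces, we list all ways of assigning them to $P$ or to its complement. We
also list the empty set and the set of all atoms. \qed

\medskip
Form a digraph on the listed sets, with an arc from $P$ to $P \cup \{Z\}$ whenever $(P,Z)$
is a step. By Lemmas \ref{step} and \ref{few}, there is a solution if and only if the set
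of all atoms can be reached from the empty set. This proves part 2 of Theorem \ref{main}.

\section{The NP-complete Signatures}

An {\em immersion} of a signature $T$ in $\Sigma$ is a homomorphism of incidence graphs that
takes sorts to sorts and symbols to symbols, and is injective on the edges at each vertex.

\begin{lemma}\label{transfer}
Suppose the incidence graph of $T$ is a tree, and $T$ has an immersion in $\Sigma$. Each
$T$-structure $G$ can be turned, in polynomial time, into a $\Sigma$-structure $H$ that has a
Min-Max ordering if and only if $G$ does. If $G$ is unobstructed, then so is $H$.
\end{lemma}

\pf First add private positions to each symbol of $T$ until it has as many positions as its
image. In each tuple, fill them with copies of the first entry. This changes neither the
existence of an ordering nor (O1). It preserves (O2), since sending copies to their originals
maps each component of the new pair graph into a component of the old one.

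Next we order the sorts of $T$ over each sort of $\Sigma$ by a linear ordering $\prec$, so that
of any two symbols with the same image, one has the smaller sort in every position. To do so,
grow $T$ from one sort, a symbol at a time. A new symbol has one old sort $s$, say in position
$j$. The earlier symbols with the same image form a chain. None of them has $s$ in position $j$,
by local injectivity, so $s$ divides the chain into a lower and an upper part. Insert each new
sort above the corresponding sorts of the lower part and below those of the upper part.

Let each sort and each relation of $H$ be the union of those of $G$ over it. A Min-Max ordering
of $H$ restricts to one of $G$. Conversely, given one of $G$, concatenate the sorts according to
$\prec$. Two tuples of a relation of $H$ that come from different relations of $G$ are then
comparable, so this ordering is Min-Max.

Within a relation of $H$, any one entry of a tuple, with its position, determines the relation
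of $G$ it comes from. Hence (O1) passes to $H$. For the same reason, an edge of $H^*$ either is an
edge of $G^*$, or joins two pairs that each have their entries in different sorts of $G$. In the
latter case both pairs increase, or both decrease, under $\prec$. So (O2) passes to $H$ as well.
\qed

\medskip
For distinct $a,b$ in a set $S$, let
$$E(S;a,b) = (S \times \{2\}) \cup \{(a,1),(b,3)\},$$
where $\{1,2,3\}$ is a new sort each time. By Lemma \ref{twins}, an ordering of $S$ extends to a
Min-Max ordering of $E(S;a,b)$ exactly when $a$ and $b$ are its two ends.

\begin{lemma}\label{example}
Over the claw, and over the net, there is an unobstructed structure with no Min-Max ordering.
\end{lemma}

\pf Let $V=\{a,a',b,b',c\}$, with the relations
$$E(\{b,c,b'\};b,b'), \quad E(\{a,b,b',a'\};a,a'), \quad E(\{c,a,a'\};c,a').$$
The first two put $c$ between $a$ and $a'$, and the third forbids this. In each relation, pairs
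of twins give no edges of the pair graph, and the other pairs form two dual components. Only
$a,a'$ are non-twins in two of the relations. So, up to reversal, each component has its pairs in
$V$ increasing in $b<c<b'$ or increasing in $c<a<b<b'<a'$, and its pairs in the new sorts
increasing in $1<2<3$. Thus (O2) holds. For the net, use three copies of $V$ as in Section 4.
\qed

\medskip
We reduce from Bin Packing: given positive integers $a_1,\dots,a_n$, $b$ and $m$ in unary, decide
whether the $a_j$ can be divided among $m$ bins with sum at most $b$ in each. This problem is
NP-complete \cite{gj}. The plan of packing cyclically coloured paths along a frame comes from the
proof for four colours in \cite{bf}. We arrange it so that the fourth colour can be traded for any
of the smallest extensions of the claw or the net.

Put $N_j=3na_j$ and $C=3nb$. We construct a single set $V$ with blocks of indices $1,2,3$, taken
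modulo three. Each block has one cell. A {\em helix with offset $d$} consists of elements
$x_0,\dots,x_N$ and the blocks
$$B_{-1}=\{x_0\}, \quad B_t=\{x_t,x_{t+1}\} \ \ (0 \leq t<N), \quad B_N=\{x_N\},$$
where $B_t$ has index $t+d$. The set $V$ is the disjoint union of a helix $y_0,\dots,y_{mC}$ with
offset $0$, called the {\em frame}, and of $n$ helices with offset $2$, called the {\em items}. The
$j$-th item has $N_j$ elements. The elements $y_0,y_C,\dots,y_{mC}$ are the {\em walls}, and we add
each wall as a singleton block of index $1$. Thus a wall lies in three blocks, and every other
element lies in two.

\begin{lemma}\label{helix}
If a packing exists, then some ordering of $V$ respects the blocks and has $y_0$ and $y_{mC}$ as its
ends. If some ordering respects the blocks and has an element of every item between $y_0$ and
$y_{mC}$, then a packing exists.
\end{lemma}

\pf Given a packing, place $y_t$ at the point $t$ of the real line. For $k=0,\dots,m-1$, place the
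items of bin $k$ one after another, each in its natural order, at the points
$kC+\frac12,kC+\frac32,\dots$. All $N_j$ and $C$ are divisible by three. Hence every $i$-block lies in
one of the disjoint intervals $[s,s+1]$ and $[s+\frac32,s+\frac52]$ with $s \equiv i \pmod 3$. Each of
these intervals contains either a single $i$-block or only singleton $i$-blocks. So the ordering
respects the blocks.

Now take an ordering as in the second statement. The {\em span} of a set is the smallest interval
containing it. An element lies in the span of at most one block of each index, and the span of a
helix is the union of the spans of its blocks.

In any helix, $x_t<x_{t+3}$ holds if and only if $B_t$ precedes $B_{t+3}$, that is, if and only if
$x_{t+1}<x_{t+4}$. So either $x_t<x_{t+3}$ for all $t$, or $x_t>x_{t+3}$ for all $t$. We may assume the
former for the frame. A wall $y_{kC}$ is in the span of no block other than its own three. Hence all
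$y_t$ with $t<kC$ are on the same side of it as $y_{kC-3}$, that is, before it. Similarly all $y_t$ with
$t>kC$ are after it. Also, each item lies between two consecutive walls, and this assigns the items to
bins.

An element $z$ of an item lies in two blocks of that item, and in the span of a frame block $F(z)$.
For each bin there are $C$ possible blocks $F(z)$. As $z$ can be in the span of no further block,
different items have disjoint spans.

We claim that the span of a frame block $F$ contains at most one element of an item $z_0,z_1,\dots$.
Suppose it contains $z_s$ and $z_t$, with $s<t$. Both lie in blocks of the two indices other than that of
$F$, so $s \equiv t \pmod 3$. By the monotonicity above, the span of $F$ also contains $z_{s+3}$. The block
$\{z_{s+1},z_{s+2}\}$ has the index of $F$, so it lies on one side of $F$. The end of $F$ on that side is
then in the spans of $\{z_s,z_{s+1}\}$, of $\{z_{s+2},z_{s+3}\}$, and of two frame blocks. This is
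impossible, and the claim follows.

If $z$ is not an end of the span of its item, the claim shows that the span of $F(z)$ lies within the
span of the item. It therefore contains no element of any item except $z$. So $F$ is injective on these
elements, and in each bin $\sum (N_j-2) \leq C$. This gives $\sum a_j \leq b+\frac23$, and hence
$\sum a_j \leq b$. \qed

\medskip
Consider the following six signatures, in which every added sort has degree one.

\begin{itemize}
\item $T_1$ is the claw with a fourth binary symbol at $V$, and $T_1'$ is the net with a fourth
position in its ternary symbol.
\item $T_2$ and $T_2'$ are the claw and the net with a new binary symbol at $W_1$.
\item $T_3$ and $T_3'$ are the claw and the net with a third position in the symbol at $W_1$.
\end{itemize}

\begin{lemma}\label{six}
For each of these six signatures $T$, the problem MinMax$(T)$ is NP-hard.
\end{lemma}

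\pf Let $W_i$ be the set of $i$-blocks constructed above, and let
$R_i=\{(v,B) : v \in B \in W_i\}$. An ordering of $V$ extends to a Min-Max ordering of $R_1,R_2,R_3$
exactly when it respects the blocks, and then each $W_i$ is ordered as its blocks are. Let
$E=E(V;y_0,y_{mC})$.

For $T_1$, add the relation $E$. For $T_2$, add $E(W_1;\{y_0\},\{y_{mC}\})$. For $T_3$, replace $R_1$ by
$$\{(v,B,w) : (v,B) \in R_1, \ (v,w) \in E\}.$$
This relation is closed under minimum and maximum exactly when its projections $R_1$ and
$E(U;y_0,y_{mC})$ are, where $U$ is the union of the $1$-blocks. For $T_2'$ and $T_3'$, make the same
changes and use three copies of $V$ joined by $\{(v,v,v) : v \in V\}$. For $T_1'$, join the three copies
by $\{(v,v,v,w) : (v,w) \in E\}$.

In each case, an ordering of $V$ that respects the blocks and has ends $y_0,y_{mC}$ extends to a Min-Max
ordering. Conversely, a Min-Max ordering respects the blocks and puts the $1$-blocks of all items between
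$y_0$ and $y_{mC}$. Every item has a $1$-block, so Lemma \ref{helix} applies. \qed

\medskip
We can now finish the {\bf proof of Theorem \ref{main}}. Each problem MinMax$(\Sigma)$ is in NP. Suppose
$\Sigma$ is connected and not thin.

{\bf Case 1.} Some sort has degree at least three. Three positions at this sort, with one further position
for each of their symbols, give an immersion of the claw. It extends to $T_1$ if the sort has degree at least
four. It extends to $T_3$ if one of the symbols is not binary, and to $T_2$ if one of the further positions is
shared. If none of these happens, $\Sigma$ is the claw.

{\bf Case 2.} All sorts have degree at most two. Then some symbol $\rho$ has three shared positions. From each of
them, continue through the other position of its sort, and then through one further position of the symbol so
reached. This is an immersion of the net. It extends to $T_1'$ if $\rho$ has a fourth position. It extends to
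$T_3'$ if one of the symbols reached is not binary, and to $T_2'$ if one of the further positions is shared. If none
of these happens, $\Sigma$ is the net.

Part 3 now follows from Lemmas \ref{transfer} and \ref{six}. The last statement of the theorem follows from Lemmas
\ref{transfer} and \ref{example}. \qed

\medskip
Let $Q$ be a digraph, with loops and parallel arcs allowed. It defines a signature with a sort for each vertex and a
binary symbol for each arc. Call an ordering of a structure over $Q$ {\em crossing-free} if no relation contains
$(a,x)$ and $(b,y)$ with $a<b$ and $y<x$.

\begin{corollary}\label{base}
Let $Q$ be fixed and weakly connected. If its underlying multigraph is a path, a cycle or $K_{1,3}$, then the
existence of a Min-Max ordering over $Q$ can be decided in polynomial time. Otherwise the problem is NP-complete.
The same classification holds for crossing-free orderings.
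\end{corollary}

\pf The first classification is a special case of Theorem \ref{main}. A relation that contains a four-cycle has no
crossing-free ordering. For relations without four-cycles, crossing-free and Min-Max orderings coincide. For binary
signatures our reduction uses only $T_1$ and $T_2$, and every relation it produces is a forest when viewed as a
bipartite graph. \qed

\medskip
With one sort, Min-Max orderings are the same as conservative lattice polymorphisms \cite{hr}. The only thin signature
with one sort and at least one symbol is that of digraphs, so we also obtain the following.

\begin{corollary}
Fix a finite one-sorted relational signature with at least one non-unary symbol. The existence of conservative lattice
polymorphisms can be decided in polynomial time if there is exactly one non-unary symbol and it is binary. Otherwise
the problem is NP-complete.
\end{corollary}

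\begin{thebibliography}{99}

\bibitem{beyond} P. Angelini, G. Da Lozzo, G. Di Battista, F. Frati, M. Patrignani, and I. Rutter,
Beyond level planarity, arXiv:1510.08274.

\bibitem{bp} K. A. Baker and A. F. Pixley, Polynomial interpolation and the Chinese remainder theorem
for algebraic systems, {\em Math. Z.} 143 (1975) 165--174.

\bibitem{br} T. Bl\"asius and I. Rutter, Simultaneous PQ-ordering with applications to constrained
embedding problems, arXiv:1112.0245.

\bibitem{bf} H. L. Bodlaender and B. de Fluiter, Intervalizing $k$-colored graphs, ICALP 1995 and
Utrecht University technical report, 1995. See also: On intervalizing $k$-colored graphs for DNA physical
mapping, {\em Discrete Appl. Math.} 71 (1996) 55--77.

\bibitem{brs} G. Br\"uckner, I. Rutter, and P. Stumpf, Level-planarity: transitivity vs.\ even crossings,
{\em Electron. J. Combin.} 29(4) (2022).

\bibitem{cl} H. Chen and B. Larose, Asking the metaquestions in constraint tractability, arXiv:1604.00932.

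\bibitem{er} A. Ehrenfeucht and G. Rozenberg, Theory of 2-structures, Parts I and II,
{\em Theoret. Comput. Sci.} 70 (1990) 277--342.

\bibitem{fink} S. D. Fink, M. Pfretzschner, I. Rutter, and P. Stumpf, Level planarity is more difficult
than we thought, arXiv:2409.01727.

\bibitem{fpss} R. Fulek, M. J. Pelsmajer, M. Schaefer, and D. \v{S}tefankovi\v{c}, Hanani--Tutte, monotone
drawings, and level-planarity, in {\em Thirty Essays on Geometric Graph Theory}, Springer, 2013, pp. 263--287.

\bibitem{gj} M. R. Garey and D. S. Johnson, {\em Computers and Intractability}, Freeman, 1979.

\bibitem{gor} A. Gorelov, Lifting maps between graphs to embeddings, arXiv:2404.12287.

\bibitem{gry} G. Gutin, A. Rafiey, and A. Yeo, Minimum cost homomorphisms to semicomplete bipartite digraphs,
{\em SIAM J. Discrete Math.} 22 (2008) 1624--1639.

\bibitem{hr} P. Hell and A. Rafiey, Duality for Min-Max orderings and dichotomy for min cost homomorphisms,
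arXiv:0907.3016.

\bibitem{hrr} P. Hell, A. Rafiey, and A. Rafiey, Bi-arc digraphs and conservative polymorphisms,
arXiv:1608.03368.

\bibitem{rand} B. Randerath, E. Speckenmeyer, E. Boros, P. L. Hammer, A. Kogan, K. Makino, B. Simeone, and
O. \v{C}epek, A satisfiability formulation of problems on level graphs, {\em Electron. Notes Discrete Math.}
9 (2001) 269--277.

\end{thebibliography}
\end{document}
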